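# Converse scalarization theorems for efficient and quasi efficient solutions in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the linear scalarization formulas for the weak and proper subdifferentials of a vector mapping are valid, that is, when weighted sums give all the weak or proper solutions of every linear perturbation of a multiobjective problem. Consider $n\ge2$ continuous objectives on a closed convex subset of $\mathbb R^m$, and assume that the strictly positive weighted sums grow superlinearly if this set is unbounded. We prove that the formulas for exact solutions hold if and only if the set of minimizers of each linear perturbation of such a sum is convex or spans at least $n$ dimensions. Nonconvex problems of this kind exist precisely when $n\le m$. Quasi efficiency is more rigid: if $0<p<2$ and one of the formulas holds with the error $\varepsilon\|x-z\|^p$ for every $\varepsilon>0$, then the objective mapping is cone-convex. For the Euclidean norm and $m>n$, this is false when $p=0$ or $p\ge2$. Finally, among systems of quadratic forms with a positive definite weighted sum, we characterize those for which the S-lemma holds with arbitrary linear and constant terms.

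**Keywords** Multiobjective optimization · Quasi efficiency · Linear scalarization · Vector subdifferential · Hidden convexity · S-lemma

**Mathematics Subject Classification (2020)** 90C29 · 90C26 · 49J52 · 52A20

## 1 Introduction

Every weak efficient solution of a convex multiobjective problem minimizes a weighted sum of the objectives. The proof uses only the convexity of a set in the image space, and this has motivated many weaker hypotheses, from the convexlikeness of Fan [9] to the near subconvexlikeness of Yang, Li and Wang [21]. Similar results are known for the quasi efficient solutions that go back to Loridan [16] (see, for instance, [10,11]). All these hypotheses are sufficient conditions, and they are hard to verify for nonconvex data. The best known exception is the S-lemma for two quadratic functions [18].

Huerga, Jiménez, Luc and Novo [12] unified exact, approximate and quasi efficiency by means of a set $C$ and an error function $h$. They call a linear mapping $T$ a subgradient of $f$ at $x_0$ when $x_0$ is a $(C,h)$-quasi solution for $f-T$. Their Corollary 6 expresses the resulting weak and proper subdifferentials through subdifferentials of weighted sums, and extends formulas of El Maghri and Laghdir [8] for convex mappings. It assumes near subconvexlikeness *for every linear perturbation* $T$. This raises two questions. Is such an assumption necessary? Which nonconvex mappings satisfy it?

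In the present paper we answer both questions for continuous mappings on a closed convex set, under a growth condition that is void when the set is compact. For exact solutions, the formulas, near subconvexlikeness and convexlikeness become equivalent when they are required for all $T$. They hold if and only if every nonconvex set of minimizers of a perturbed, strictly positive weighted sum spans at least $n$ dimensions, where $n\ge 2$ is the number of objectives (Theorems 1 and 2). So there is a well determined class of nonconvex problems to which linear scalarization applies.

Our main result is that this class disappears when the error depends on the decision variable. If $h(x,z)=\|x-z\|^p$ with $0<p<2$, and one of the formulas holds for all positive multiples of $h$, then $f$ is cone-convex (Theorem 3). No differentiability is assumed, and the range of exponents is sharp. The case $p=1$ is that of Loridan's solutions and of the weak subdifferential of Azimov and Gasimov [2]. Quadratic mappings need not satisfy our growth condition, and we characterize them separately when some weighted sum is positive definite (Theorem 4).

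The closest converse result we know in optimization is Crouzeix's theorem that a function is convex if all its linear perturbations are quasiconvex (see [14], and [15] for cone-convexity). Quasiconvexity passes to restrictions to lines, whereas the properties studied here do not. In geometry, Barov, Cobb and Dijkstra [3,4] related the convexity of the projections of a closed set to the low-dimensional faces of its convex hull. Theorem 1 adapts this idea, together with the face-counting argument of Dubins [7] and Pataki [17]. Theorems 2 and 3 need different arguments, since their hypotheses concern only solutions and do not make any image convex a priori.

The rest of the paper is organized as follows. Section 2 fixes the notation and the known results we use. Section 3 characterizes convexlikeness under an open set of linear perturbations. Section 4 contains the converse scalarization theorems, first for exact and then for quasi efficient solutions. Section 5 treats quadratic mappings, and Section 6 gives the conclusions.

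## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm. The dimension of a set is that of its affine hull. The space of linear mappings from $\mathbb R^m$ to $\mathbb R^n$ is denoted by $\mathcal L$. Throughout, $n\ge2$ and $D\subset\mathbb R^n$ is a closed, convex, pointed and solid cone, with positive polar cone $D^+$ and strict positive polar cone $D^{s+}=\operatorname{int}D^+$. A dilating cone is a pointed convex cone $D'$ with $D\setminus\{0\}\subset\operatorname{int}D'$.

Given $\emptyset\neq S\subset\mathbb R^m$, $f:S\to\mathbb R^n$ and $T\in\mathcal L$, we put $f_T=f-T$ and consider the problem
$$\operatorname{Min}\{f_T(x):x\in S\}.\tag{$\mathcal P_T$}$$
Its upper image and the solution sets of its weighted sums are
$$U_T=f_T(S)+D,\qquad M(\xi,T)=\operatorname*{argmin}_{x\in S}\,\langle\xi,f_T(x)\rangle .$$
In Sections 3 and 4 we make the following assumption.

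**(A)** $S$ is closed, $f$ is continuous and, for each $\xi\in D^{s+}$, $\langle\xi,f(x)\rangle/|x|\to+\infty$ as $|x|\to\infty$ in $S$.

The set $C$ always satisfies $\emptyset\ne C=C+D\subset D\setminus\{0\}$. Then $C^+=D^+$, and we put $\kappa_C(\xi)=\inf_{c\in C}\langle\xi,c\rangle$. The function $h:\mathbb R^m\times\mathbb R^m\to\mathbb R_+$ is positive off the diagonal.

**Definition 1** ([12]) A point $x_0\in S$ is a $(C,h)$-quasi weak efficient solution of $(\mathcal P_T)$ if no $x\in S\setminus\{x_0\}$ satisfies
$$f_T(x_0)\in f_T(x)+h(x,x_0)\operatorname{int}C .$$
It is a $(C,h)$-quasi proper efficient solution if this is true with $C+\operatorname{int}D'$ in place of $\operatorname{int}C$, for some dilating cone $D'$. In these cases one writes $T\in\partial^{\rm WE}_{C,h}f(x_0)$ and $T\in\partial^{\rm PE}_{C,h}f(x_0)$, respectively.

The corresponding scalar condition is
$$\langle\xi,f_T(x)-f_T(x_0)\rangle+\kappa_C(\xi)h(x,x_0)\ge0,\quad\forall x\in S.\tag{1}$$
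When $h(x_0,x_0)=0$, it says that $\xi\circ T$ is a subgradient of $\xi\circ f+\kappa_C(\xi)h(\cdot,x_0)$ at $x_0$. The *scalarization formulas* are
$$\partial^{\rm WE}_{C,h}f(x_0)=\{T\in\mathcal L:\text{(1) holds for some }\xi\in D^+\setminus\{0\}\},\quad\forall x_0\in S,\tag{2}$$
$$\partial^{\rm PE}_{C,h}f(x_0)=\{T\in\mathcal L:\text{(1) holds for some }\xi\in D^{s+}\},\quad\forall x_0\in S.\tag{3}$$
By [12, Corollaries 1, 2 and 6], both hold under the near subconvexlikeness condition
$$\operatorname{cl}\operatorname{cone}\bigcup_{x\in S}\big(f_T(x)-f_T(x_0)+h(x,x_0)C+D\big)\ \text{ is convex for all }T\in\mathcal L,\ x_0\in S.\tag{4}$$
Proper solutions are weak solutions. Hence each of (2) and (3) implies the following property, which is all that our converse results use.

**$(\mathcal S_{C,h})$** For every $T\in\mathcal L$, each $(C,h)$-quasi proper efficient solution $x_0$ of $(\mathcal P_T)$ satisfies (1) for some $\xi\in D^+\setminus\{0\}$.

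We call $C=D\setminus\{0\}$ the *exact case*. Then $h$ plays no role, and Definition 1 gives the weak efficient and the Henig proper efficient solutions.

We use two facts about a closed convex set $E$ that contains no line.

**(F1)** An extreme point of the intersection of $E$ with an affine subspace of codimension $k$ lies in a face of $E$ of dimension at most $k$ [7].

**(F2)** A point in a face of $E$ of dimension at most $k$ is a limit of points in exposed faces of dimension at most $k$.

Fact (F2) is Asplund's theorem [1] when $E$ is compact. The general case follows by cutting $E$ with a half-space that contains the point in its interior and leaves a compact set.

Finally, given $\xi\in D^{s+}$, we choose $q\in\operatorname{int}D$ with $\langle\xi,q\rangle=1$ and put
$$Py=y-\langle\xi,y\rangle q,\qquad D'=\{y\in\mathbb R^n:|Py|\le R\langle\xi,y\rangle\},\tag{5}$$
where $R$ is so large that $D'$ is a dilating cone.

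## 3 Convexlikeness under linear perturbations

In this section we characterize the convexity of $U_T$ for all $T$ in an open set $\mathcal U\subset\mathcal L$, which may be arbitrarily small. Put
$$Z=\{(x,y):x\in S,\ y\in f(x)+D\},\qquad \hat Z=\operatorname{cl}\operatorname{conv}Z,\qquad \nu_{\xi,T}(x,y)=\langle\xi,y-Tx\rangle .$$
By (A), $\nu_{\xi,T}$ is bounded below on $\hat Z$ for all $\xi\in D^{s+}$ and all $T$. So the recession cone of $\hat Z$ is $\{0\}\times D$, and these functionals have compact sublevel sets on $\hat Z$. The extreme points of $\hat Z$ belong to the closed set $Z$, and therefore $\hat Z=\operatorname{conv}Z$ by [19, Theorem 18.5].

The functionals $\nu_{\xi,T}$ with $\xi\ne0$ and $T\in\mathcal U$ form an open cone $\mathcal V$. We say that a face of $\hat Z$ is *visible* if it consists of minimizers over $\hat Z$ of some element of $\mathcal V$.

**Lemma 1** *Suppose that some visible face is not contained in $Z$, and let $k$ be the least dimension of such a face. Then there exist $\xi\in D^{s+}$ and $T\in\mathcal U$ such that $M=M(\xi,T)$ is a nonconvex set of dimension $k$, $M$ contains the relative boundary of $\operatorname{conv}M$, and $f$ coincides on $M$ with an affine mapping.*

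*If $\mathcal U=\mathcal L$, the hypothesis holds whenever $Z$ is not convex.*

*Proof* Take a visible face of dimension $k$, a point $\zeta\notin Z$ in it, and $\nu_0\in\mathcal V$ minimized on it. Let $\mathcal N\subset\mathcal V$ be a closed ball with center $\nu_0$ and radius $r>0$, and let $\Gamma=\mathcal N^+$. This cone is solid, and $\nu_0(g)\ge r|g|$ for $g\in\Gamma$. Hence $\hat Z+\Gamma$ is closed and contains no line, and $\nu_0$ has the same minimizers on it as on $\hat Z$.

By (F2), $\zeta=\lim(\zeta_i+g_i)$, where $\zeta_i\in\hat Z$, $g_i\in\Gamma$, and $\zeta_i+g_i$ lies in an exposed face of $\hat Z+\Gamma$ of dimension at most $k$. The exposing functional is nonzero and bounded below on $\Gamma$, so it belongs to $\mathcal V$. On $\hat Z$ it exposes a face of dimension at most $k$ that contains $\zeta_i$. Moreover,
$$r|g_i|\le\nu_0(\zeta_i+g_i)-\nu_0(\zeta)\to0,$$
so $\zeta_i\notin Z$ for large $i$. Thus some $\nu_{\xi,T}\in\mathcal V$ exposes a face $F$ with $\dim F\le k$ that contains a point $\zeta'\notin Z$. By minimality, $\dim F=k$ and the relative boundary of $F$ lies in $Z$.

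The projection $(x,y)\mapsto x$ is injective on the affine hull of $F$. Otherwise this hull would contain a line through $\zeta'$ on which $x$ is constant. This line would meet $F$ in a segment, or in a half-line with direction in $\{0\}\times D$, whose endpoints belong to $Z$. Since $f(x)+D$ is convex and stable under addition of $D$, we would get $\zeta'\in Z$.

In particular $F$ is bounded, so $\xi\in D^{s+}$. Then $F\cap Z$ is the graph of $f$ over $M$, and $F$ is its convex hull. The stated properties follow by projecting $F$ onto $\operatorname{conv}M$.

For the last assertion, let $\mathcal U=\mathcal L$ and suppose that all visible faces lie in $Z$. Take $q\in\operatorname{int}D$ and $(x,y)\in\hat Z$ with $x$ in the relative interior of $\operatorname{conv}S$. Let $s\ge0$ be maximal with $(x,y-sq)\in\hat Z$. At this point $\hat Z$ has a supporting functional that is not constant on $\hat Z$, and by the choice of $x$ it has $\xi\ne0$. Hence $(x,y-sq)\in Z$, and so $(x,y)\in Z$. By density, $\hat Z=Z$. ∎

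**Theorem 1** *Assume (A), and let $\mathcal U\subset\mathcal L$ be open. The following statements are equivalent.*

*(a) $U_T$ is convex for every $T\in\mathcal U$.*

*(b) For all $T\in\mathcal U$ and $\xi\in D^{s+}$, the set $M(\xi,T)$ is convex or has dimension at least $n$.*

*(c) Every visible face of dimension less than $n$ is contained in $Z$.*

*Proof* Suppose that (c) fails. Lemma 1 gives a nonconvex set $M=M(\xi,T)$ with $\dim M\le n-1$, so (b) fails. On $M$, the mapping $f_T$ is affine and takes values in a hyperplane parallel to $\xi^\perp$. We add to $T$ a small linear mapping with range in $\xi^\perp$, so that $T$ stays in $\mathcal U$ and this affine mapping becomes injective on the affine hull of $M$. The set $M$ does not change. The intersection of $U_T$ with the hyperplane is now the nonconvex set $f_T(M)$, so (a) fails.

Assume (c). To prove (a), put $\pi(x,y)=y-Tx$, and let $\bar y\in\operatorname{conv}U_T=\pi(\hat Z)$. Fix $q\in\operatorname{int}D$ and $\xi\in D^{s+}$. The functional $\nu_{\xi,T}$ attains its minimum over $\hat Z\cap\pi^{-1}(\bar y+\mathbb Rq)$ at an extreme point $\zeta$. Then $\pi(\zeta)=\bar y-sq$ with $s\ge0$, and this is a boundary point of $\pi(\hat Z)$. So the smallest face containing $\zeta$ is visible, and its dimension is at most $n-1$ by (F1). Hence $\zeta\in Z$ and $\bar y\in U_T$.

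To prove (b), let $M=M(\xi,T)$ have dimension $k<n$, and let $\bar x\in\operatorname{conv}M$. The face $F$ exposed by $\nu_{\xi,T}$ is the convex hull of the graph of $f$ over $M$. By (F1), applied in the affine hull of $F$, an extreme point of $\{(x,y)\in F:x=\bar x\}$ lies in a visible face of dimension at most $k$. So it belongs to $F\cap Z$, and $\bar x\in M$. ∎

*Remark 1* Let $D=\mathbb R^n_+$. Then $U_T$ is the closed epigraph of the value function of the program that minimizes one component of $f_T$ subject to upper bounds on the others. Thus (b) is necessary and sufficient for this program to have no Lagrangian duality gap for all right-hand sides and all $T\in\mathcal U$.

## 4 Converse scalarization results

### 4.1 Efficient solutions

For a single problem, weighted sums may give all the solutions although the upper image is not convex. The next result shows that, apart from nonconvex feasible sets of small dimension, this cannot happen if they do so for every perturbation.

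**Theorem 2** *Assume (A), and suppose that $S$ is convex or $\dim S\ge n$. In the exact case, the following statements are equivalent.*

*(a) Formula (2) holds.*

*(b) Formula (3) holds.*

*(c) Condition (4) holds.*

*(d) $U_T$ is convex for every $T\in\mathcal L$.*

*(e) For all $T\in\mathcal L$ and $\xi\in D^{s+}$, the set $M(\xi,T)$ is convex or has dimension at least $n$.*

*Proof* By Theorem 1, (e) implies (d). Clearly (d) implies (c), which implies (a) and (b). It remains to deduce (e) from $(\mathcal S_{C,h})$.

Suppose that $M=M(\xi,T)$ is nonconvex and has dimension $k\le n-1$. After subtracting an affine mapping from $f$, we have that $\varphi=\xi\circ f$ is nonnegative and $M$ is its zero set. We use the notation (5). Choose $\bar x\notin M$ in the relative interior of $\operatorname{conv}M$. Write it as a convex combination $\sum_j\lambda_jz_j$, with all $\lambda_j>0$, of points of $M$ that span its affine hull.

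Let $V$ be the linear space parallel to this hull. It has a complement $H$ such that $\bar x+H$ meets $S$. Indeed, if $S$ is convex then $\bar x\in S$. Otherwise $S$ has a point $x\notin\bar x+V$, and we take $H$ containing $x-\bar x$. Let $x_0$ minimize $\varphi$ on $S\cap(\bar x+H)$. This set misses $M$, so $\sigma=\varphi(x_0)>0$.

Put $v=P(f(x_0)-\sum_j\lambda_jf(z_j))$. Since $1\le k\le n-1$, there is $A\in\mathcal L$ with kernel $H$ whose range lies in $\xi^\perp$ and contains $v$. Choose numbers $\mu_j$ with $\sum_j\mu_j=0$ and $A(\sum_j\mu_jz_j)=v$. Set $T_N=NA$ and $\lambda_j^N=\lambda_j-\mu_j/N$. For large $N$ these are convex weights, and
$$f_{T_N}(x_0)-\sum_j\lambda_j^Nf_{T_N}(z_j)=f(x_0)-\sum_j\lambda_j^Nf(z_j)-v\to\sigma q.\tag{6}$$

Fix $0<\delta<1/R$, and let $x_N$ minimize over $S$ the function
$$\varphi(x)+\delta\,|P(f_{T_N}(x)-f_{T_N}(x_0))| .$$
As a function of $f_{T_N}(x)$, it increases strictly along $D'\setminus\{0\}$. So $x_N$ is a proper efficient solution of $(\mathcal P_{T_N})$.

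The minimum is at most $\sigma$. Hence $(x_N)$ is bounded and $A(x_N-x_0)\to0$. Its cluster points lie in $S\cap(\bar x+H)$, so $\liminf\varphi(x_N)\ge\sigma$. It follows that $\varphi(x_N)\to\sigma$ and that the second term tends to zero. Thus $f_{T_N}(x_N)-f_{T_N}(x_0)\to0$, and (6) gives, for large $N$,
$$f_{T_N}(x_N)\in\sum_j\lambda_j^Nf_{T_N}(z_j)+\operatorname{int}D .$$
Then $x_N$ minimizes no weighted sum with weights in $D^+\setminus\{0\}$, which is a contradiction. ∎

**Corollary 1** *Assume (A), let $S$ be convex, and suppose that (2) or (3) holds in the exact case. Then either $f$ is $D$-convex, or there is a compact convex set of dimension at least $n$ whose relative boundary lies in some $M(\xi,T)$ with $\xi\in D^{s+}$, and $f$ is affine on that boundary. In particular, $f$ is $D$-convex if $n>\dim S$, or if all these sets $M(\xi,T)$ are countable.*

*Proof* If $f$ is not $D$-convex, apply Lemma 1 with $\mathcal U=\mathcal L$. By Theorem 2, $k\ge n$. ∎

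*Example 1* (a) Let $m\ge n$, $S=\mathbb R^m$, $q\in\operatorname{int}D$, and let $G$ be a solid compact convex set. Put $f=\operatorname{dist}(\cdot,G)^2q+b$, where $b:\mathbb R^m\to D$ is any nonzero continuous mapping that vanishes outside $G$. Then $f$ is not $D$-convex. If $\xi\circ T=0$, the set $M(\xi,T)$ contains the boundary of $G$. Otherwise it is the same convex set as for $b=0$. So both formulas hold, and the condition $n>\dim S$ in Corollary 1 is sharp.

(b) If $S$ consists of two points, then (2) holds in the exact case and statement (d) fails. So the hypothesis on $S$ in Theorem 2 cannot be omitted.

### 4.2 Quasi efficient solutions

We now suppose that $0\notin\operatorname{cl}C$, as in the standard choice $C=q+D$ with $q\in D\setminus\{0\}$. We consider the following error functions.

**(H)** $h$ is continuous, $h(x,x)=0$, and $h(x,z)\ge c_0|x-z|^p$ for some $c_0>0$ and $0<p<2$. Moreover, either $h$ satisfies the triangle inequality, or $h(x,z)=o(|x-z|)$ as $x\to z$, for each $z$.

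Condition (H) holds for $h(x,z)=\|x-z\|^p$, with any norm and any $0<p<2$.

**Theorem 3** *Assume (A) and (H), let $S$ be convex, and let $0\notin\operatorname{cl}C$. If $(\mathcal S_{C,\varepsilon h})$ holds for every $\varepsilon>0$, then $f$ is $D$-convex. In particular, this is so if (2) or (3) holds with $\varepsilon h$ in place of $h$ for every $\varepsilon>0$.*

The proof uses two lemmas, in which the hypotheses of the theorem are in force. We fix $x_0\in S$ and $\xi\in D^{s+}$, normalized so that $\kappa_C(\xi)=1$. For $u\in S-x_0$ we put
$$\Delta(u)=\langle\xi,f(x_0+u)-f(x_0)\rangle,\qquad \eta(u)=h(x_0+u,x_0).$$
The first lemma is an extension property of Hahn–Banach type, with no loss in the error.

**Lemma 2** *Let $H=a^\perp$ be a hyperplane such that $S-x_0$ has points strictly on both sides of it. Let $t\in\mathbb R^m$ and $\varepsilon>0$, and suppose that*
$$\psi(u):=\Delta(u)-\langle t,u\rangle+\varepsilon\eta(u)\ge0,\quad\forall u\in(S-x_0)\cap H .$$
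*If $h$ does not satisfy the triangle inequality, suppose also that $\Delta(u)\ge\langle t,u\rangle-L|u|^2$ for some $L\ge0$ and all small $u\in(S-x_0)\cap H$. Then there is $\tau\in\mathbb R$ such that $\psi(u)\ge\tau\langle a,u\rangle$ for all $u\in S-x_0$.*

*Proof* We may assume that $x_0=0$ and $f(0)=0$. Let $u_1,u_2\in S$ satisfy $\langle a,u_1\rangle>0>\langle a,u_2\rangle$, and put $\mu_j=1/|\langle a,u_j\rangle|$. It suffices to show that $\mu_1\psi(u_1)+\mu_2\psi(u_2)\ge0$ for all such pairs, since we can then take $\tau$ between $\sup(-\mu_2\psi(u_2))$ and $\inf\mu_1\psi(u_1)$.

Suppose that this sum is negative. We use the notation (5), and take $\bar c\in\operatorname{cl}C$ with $\langle\xi,\bar c\rangle=1$. Choose $\varepsilon<\varepsilon_1<\varepsilon_2$ such that
$$Y=\sum_{j=1}^2\mu_j\big(f(u_j)-\langle t,u_j\rangle q+\varepsilon_2\eta(u_j)\bar c\big)$$
satisfies $\langle\xi,Y\rangle<0$. As $n\ge2$, we can write $PY=\sigma v$ with $\sigma\ge0$ and $v\in\xi^\perp\setminus\{0\}$. Put
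$$T_Nx=\langle t,x\rangle q+N\langle a,x\rangle v,\qquad\mu_1^N=(1+\sigma/N)\mu_1,\qquad\mu_2^N=\mu_2 .$$
Then
$$\sum_{j=1}^2\mu_j^N\big(f_{T_N}(u_j)+\varepsilon_2\eta(u_j)\bar c\big)\to Y-\sigma v=\langle\xi,Y\rangle q\in-\operatorname{int}D.\tag{7}$$

There are a closed ball $B$ centered at $0$, a continuous function $g$ with $g(0)=0$, and vectors $b_z$ tending to $0$ as $z\to0$, such that
$$\Delta(u)-\langle t,u\rangle+g(u)>0,\quad\forall u\in(S\cap H\cap B)\setminus\{0\},\tag{8}$$
$$g(x)-g(z)\le\langle b_z,x-z\rangle+\varepsilon_1h(x,z),\quad\forall x,z\in B.\tag{9}$$
Indeed, if $h$ satisfies the triangle inequality, take $g=\varepsilon_1h(\cdot,0)$ and $b_z=0$. Otherwise take $g=(L+1)|\cdot|^2$, $b_z=\nabla g(z)$ and $B$ small, using that $p<2$.

Choose $\delta>0$ with $(1-\delta R)\varepsilon_2>\varepsilon_1$. Let $x_N$ minimize over $S\cap B$ the function
$$\Phi_N(x)=\Delta(x)-\langle t,x\rangle+g(x)+\delta|Pf_{T_N}(x)| .$$
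Since $\Phi_N(x_N)\le0$, we have $\langle a,x_N\rangle\to0$. By (8), $x_N\to0$, and then $f_{T_N}(x_N)\to0$. Put $T'_N=T_N-\langle b_{x_N},\cdot\rangle q$, so that $T'_N-T_N\to0$.

We claim that $x_N$ is a $(C,\varepsilon_2h)$-quasi proper efficient solution of $(\mathcal P_{T'_N})$ for large $N$. If it is not, there is $z_N\in S\setminus\{x_N\}$ such that $d_N=f_{T'_N}(x_N)-f_{T'_N}(z_N)$ satisfies
$$|Pd_N|\le R\langle\xi,d_N\rangle,\qquad\langle\xi,d_N\rangle\ge\varepsilon_2h(z_N,x_N).\tag{10}$$
If $z_N\in B$, then (9) and (10) give
$$\Phi_N(z_N)-\Phi_N(x_N)\le-\langle\xi,d_N\rangle+\varepsilon_1h(z_N,x_N)+\delta|Pd_N|<0,$$
which is impossible. Suppose that $z_N\notin B$ for infinitely many $N$. By (A) and (10), these points and the vectors $d_N$ are bounded. Hence $\langle a,z_N\rangle\to0$. A cluster point $z\in(S\cap H)\setminus\{0\}$ satisfies $\Delta(z)-\langle t,z\rangle+\varepsilon_2\eta(z)\le0$, so that $\psi(z)<0$. This contradiction proves the claim.

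By $(\mathcal S_{C,\varepsilon_2h})$, the point $x_N$ satisfies (1) for $T'_N$, $\varepsilon_2h$ and some $\xi_N\in D^+\setminus\{0\}$. Since $\kappa_C(\xi_N)\le\langle\xi_N,\bar c\rangle$, the functional $\xi_N$ is nonnegative at
$$\sum_{j=1}^2\mu_j^N\big(f_{T'_N}(u_j)-f_{T'_N}(x_N)+\varepsilon_2h(u_j,x_N)\bar c\big).$$
By (7), this vector belongs to $-\operatorname{int}D$ for large $N$, a contradiction. ∎

Put $w(u)=(u,\eta(u),\Delta(u))$. Let $W$ be the smallest closed cone, not necessarily convex, that contains these triples and the quadrant $\{0\}\times\mathbb R_+^2$. Let $\Sigma=\operatorname{conv}W$. We denote the coordinates in $\mathbb R^m\times\mathbb R\times\mathbb R$ by $(u,\eta,y)$. The second lemma reduces a constrained linear inequality on $\Sigma$ to the half-lines issuing from $x_0$.

**Lemma 3** *Suppose that $0$ is not a sum of nonzero elements of $W$. Then $\Sigma$ is closed and pointed. Moreover, if $\ell$ is a linear functional and $\zeta$ generates an extreme ray of $\Sigma\cap\{\ell\ge0\}$, then $\zeta$ is the sum of two elements of $W$ whose $u$-components lie on a common ray $\mathbb R_+u^0$.*

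*Proof* The convex hull of the unit vectors of $W$ is compact and does not contain $0$. So $\Sigma$ is closed and pointed, and its extreme rays lie in $W$. By (F1), applied to a base of $\Sigma$, the smallest face $F$ of $\Sigma$ containing $\zeta$ has dimension at most two. If the dimension is one, then $\zeta\in W$ and we are done. Otherwise $\zeta=w_1+w_2$, where $w_1,w_2\in W$ generate $F$. Assume that their $u$-components $u_1,u_2$ do not lie on a common ray.

Choose a linear hyperplane $H$ that strictly separates $u_1$ and $u_2$. If they are linearly independent, choose it through $u_1+u_2$. Then $S-x_0$ has points strictly on both sides of $H$, and $F\cap(H\times\mathbb R^2)$ is a ray $\mathbb R_+\zeta'$. Put $W_H=W\cap(H\times\mathbb R^2)$.

We show that $\zeta'\in\operatorname{conv}W_H$. If not, since this cone is closed and pointed, there are a linear functional $\Psi$ and $c>0$ such that $\Psi(\zeta')<0$ and $\Psi(w)\ge c|w|$ on $W_H$. As $W_H$ contains the quadrant, we can normalize so that $\Psi=y-\langle t,u\rangle+\varepsilon\eta$ with $\varepsilon>0$. If $\eta(u)=o(|u|)$, it follows also that $\Delta(u)\ge\langle t,u\rangle$ for small $u\in(S-x_0)\cap H$. Thus Lemma 2 applies in both cases of (H). It gives $\Psi\ge\tau\langle a,u\rangle$ on $\Sigma$, where $H=a^\perp$. So $\Psi(\zeta')\ge0$, a contradiction.

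Since $F$ is a face, the elements of $W_H$ that add up to $\zeta'$ belong to $\mathbb R_+\zeta'$. Hence $\zeta'\in W$. If $u_1,u_2$ are independent, then $\zeta$ is a multiple of $\zeta'$. If they have opposite directions, then $\zeta'$ has zero $u$-component, and $\zeta$ is a nonnegative combination of $\zeta'$ and one of the $w_i$. ∎

*Proof of Theorem 3* Suppose that $f$ is not $D$-convex. By Lemma 1, some $M=M(\xi,T)$ with $\xi\in D^{s+}$ is nonconvex. We may assume that $\kappa_C(\xi)=1$ and that $\varphi=\xi\circ f$ is nonnegative, with zero set $M$. Take a convex combination $\bar x=\sum_j\lambda_jz_j\notin M$ of points of $M$. After rescaling the Euclidean norm and $h$, we have $\operatorname{dist}(\bar x,M)=1$ and $h(x,z)\ge|x-z|^p$. Fix
$$0<\beta<1-p/2,\qquad \Lambda=1+\max\{h(z,x):z\in M,\ |x-\bar x|\le1\}.$$

*Step 1. Choice of $x_0$.* We touch $\varphi$ from below with a radial barrier, as in proofs of the maximum principle. Let $x'\ne z^*$ be a point of the segment from $\bar x$ to a nearest point $z^*\in M$. Then $x'\in S$. Choose $|x'-\bar x|<\rho<1$, put $r(x)=\rho^2-|x-\bar x|^2$, and choose $0<\alpha<1$ with $r(x')^\alpha\ge1/2$. Define $G(r)=r^\alpha+r^\beta$ for $r>0$, and $G(r)=0$ otherwise.

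The function $\varphi$ has a positive minimum on $S\cap\{r\ge0\}$. So $\varphi/(G\circ r)$ attains a minimum $\lambda>0$ on $S\cap\{r>0\}$, at some point $x_0$. Put
$$\gamma=\varphi(x_0),\qquad r_0=r(x_0),\qquad e=\bar x-x_0 .$$
Then $0<\gamma\le2\lambda\le4\varphi(x')$. Consequently, as $x'\to z^*$,
$$\gamma\to0,\qquad\operatorname{dist}(x_0,M)\to0,\qquad|e|\to1,\qquad r_0\to0.\tag{11}$$
We define $\Delta$, $\eta$, $W$ and $\Sigma$ at this point $x_0$. By construction,
$$\Delta(u)\ge\lambda G(r_0+2\langle e,u\rangle-|u|^2)-\lambda G(r_0),\quad\forall u\in S-x_0.\tag{12}$$

Let $t_0=2\lambda G'(r_0)e$. By (12), there is $L$, depending on $x_0$, such that $\Delta(u)\ge\langle t_0,u\rangle-L|u|^2$ for small $u$, and $\Delta(u)\ge-L|u|$ for all $u$. By (A), and since $p<2$, the sets
$$E_\varepsilon=\{u\in S-x_0:u\ne0,\ \Delta(u)\le\langle t_0,u\rangle-\varepsilon\eta(u)\},\quad\varepsilon>0,$$
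are compact. They decrease and have empty intersection, so some $E_{\bar\varepsilon}$ is empty. Therefore
$$y\ge-L|u|\ \text{ on }W,\qquad y\ge\langle t_0,u\rangle-\bar\varepsilon\eta\ \text{ on }\Sigma.\tag{13}$$

*Step 2. An estimate along half-lines.* For $u\ne0$ with $\langle e,u\rangle\ge0$, write
$$s=|u|,\qquad\theta=\langle e,u\rangle/s\in[0,1],\qquad\omega=r_0+\theta^2 .$$
If $s\le\theta$, the argument of $G$ in (12) is at least $r_0+\theta s$. The concavity of $r^\beta$ then gives
$$\Delta(u)\ge\tfrac12\beta\gamma\,\omega^{\beta-1}\theta s\qquad(s\le\theta).\tag{14}$$
The concavity of $G$ on $\mathbb R_+$ gives $\Delta(u)\ge-\gamma\min\{1,s^2/r_0\}$. If $s>\theta$, this minimum is at most $\min\{1,2s^2/\omega\}\le(2s^2/\omega)^{p/2}$. Hence
$$\Delta(u)\ge-2\gamma\,\omega^{-p/2}\eta(u)\qquad(s>\theta).\tag{15}$$

Put $\ell(u,\eta,y)=\langle e,u\rangle-\eta/(2\Lambda)$. For a number $\omega_0>0$, put
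$$K=2\omega_0^{-p/2},\qquad\tau(\theta)=8\Lambda\gamma\max\{0,\ \omega^{-p/2}-\omega_0^{-p/2}\}.$$
We claim that $\omega_0$ can be chosen independently of $x'$ so that, whenever $8\Lambda\gamma\le1$,
$$\Delta(u)+K\gamma\,\eta(u)\ge\tau(\theta)\,\ell(w(u))\quad\text{if }\theta>0.\tag{16}$$
If $\omega\ge\omega_0$, this follows at once from (14) and (15). Let $\omega<\omega_0$, so that $\theta^2<\omega_0$. There are three cases.

- If $s\le\theta$, then (14) gives $\Delta(u)\ge\tau(\theta)\theta s$ for small $\omega_0$, because $\beta-1<-p/2$. This implies (16).
- If $s>\theta$ and $\theta s\le\eta(u)/(4\Lambda)$, then $\ell(w(u))\le-\eta(u)/(4\Lambda)$, and (16) follows from (15).
- Otherwise $s>\theta$ and $\theta s>s^p/(4\Lambda)$. For $p\ge1$ this is impossible when $\omega_0$ is small, since $\theta s\le\theta^{2-p}s^p$. For $p<1$ it gives $s^{1-p}>1/(4\Lambda\sqrt{\omega_0})$. If $\omega_0$ is small, (A) then yields $\Delta(u)\ge s$, uniformly in $x_0$ because $|x_0-\bar x|\le1$. Since $\tau(\theta)\theta\le8\Lambda\gamma\theta^{1-p}\le1$, we again obtain (16).

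From now on $\omega_0$, and hence $K$, is fixed. We take $x'$ close to $z^*$ and distinguish two cases.

*Step 3. The case in which $0$ is a sum of nonzero elements of $W$.* There is a nonzero $w^*=(u^*,\eta^*,y^*)$ with $\pm w^*\in\Sigma$, and necessarily $\eta^*=0$. Every inequality $\Delta\ge\langle t,\cdot\rangle-\varepsilon\eta$ with $\varepsilon>0$ that is valid on $S-x_0$ implies $y^*=\langle t,u^*\rangle$. In particular $y^*=\langle t_0,u^*\rangle$, and so $u^*\ne0$.

Let $\varepsilon=3\gamma r_0^{-p/2}$. By (15) with $\theta=0$, the compact set $E_\varepsilon$ misses $e^\perp$. So it misses a nearby hyperplane $a^\perp$ with $\langle a,u^*\rangle\ne0$. Since $\pm w^*\in\Sigma$, the set $S-x_0$ has points strictly on both sides of this hyperplane. By Lemma 2, there is $\tau_0$ such that $\Delta\ge\langle t_0+\tau_0a,\cdot\rangle-\varepsilon\eta$ on $S-x_0$. The preceding paragraph forces $\tau_0=0$.

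We average this inequality over the points $z_j-x_0$ with weights $\lambda_j$, and get
$$-\gamma\ge\langle t_0,e\rangle-\varepsilon\Lambda\ge\gamma\big(\beta r_0^{\beta-1}|e|^2-3\Lambda r_0^{-p/2}\big).$$
By (11) and the choice of $\beta$, the right-hand side is positive when $x'$ is close to $z^*$. So this case does not occur.

*Step 4. The remaining case.* Now Lemma 3 applies. We show that
$$y+K\gamma\eta\ge0\quad\text{on }\Sigma\cap\{\ell\ge0\}.\tag{17}$$
It suffices to consider a generator $\zeta$ of an extreme ray. It is the sum of two elements of $W$ whose $u$-components lie on a ray $\mathbb R_+u^0$, with $|u^0|=1$. Let $\theta=\langle e,u^0\rangle$.

If $\theta>0$, both elements satisfy $y+K\gamma\eta\ge\tau(\theta)\ell$. When the $u$-component is nonzero, this follows from (16) and the continuity of $\tau$. When it is zero, it follows from $y\ge0$, $\eta\ge0$ and $\ell\le0$. Adding the two inequalities gives (17) at $\zeta$. If $\theta\le0$, then $\ell(\zeta)\ge0$ forces $\eta=0$ and $\langle e,u\rangle=0$ at $\zeta$. So $y\ge0$ by (13). This proves (17).

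Finally, let $z\in M$ be nearest to $x_0$, and consider
$$(u,\eta,y)=\sum_j\lambda_jw(z_j-x_0)+K\Lambda\,w(z-x_0)\in\Sigma .$$
The number $K\Lambda$ does not depend on $x'$. By (11) and the continuity of $h$, for $x'$ close to $z^*$ we have
$$\langle e,u\rangle\ge|e|^2-K\Lambda|z-x_0|\ge\tfrac12,\qquad\eta\le\Lambda-1+K\Lambda h(z,x_0)\le\Lambda .$$
Thus $\ell(u,\eta,y)\ge0$. But $y=-(1+K\Lambda)\gamma$, so $y+K\gamma\eta\le-\gamma<0$. This contradicts (17). ∎

**Corollary 2** *Assume (A). Let $S$ and $C$ be convex, $0\notin\operatorname{cl}C$, and $h(x,z)=\|x-z\|^p$ with $1\le p<2$. Then each of (2), (3) and (4), required for $\varepsilon h$ with every $\varepsilon>0$, is equivalent to the $D$-convexity of $f$.*

*Proof* If $f$ is $D$-convex, the union in (4) is convex (see [11, Proposition 4.1] and [12, Remark 7]). Condition (4) implies (2) and (3), and each of these implies $D$-convexity by Theorem 3. ∎

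The next example shows that the range $0<p<2$ in Theorem 3 cannot be enlarged.

*Example 2* Let $m>n$, $S=\mathbb R^m$, $q\in\operatorname{int}D$, $C=q+D$, and $f=\varphi q$ with $\varphi(x)=(|x|^2-1)^2$. This mapping satisfies (A) and is not $D$-convex. We check that (2) holds for every $\varepsilon>0$ with the constant error $\varepsilon$, and with the error $\varepsilon|x-z|^p$ for $p\ge2$.

For $\varepsilon\ge0$, each linear perturbation of $\varphi+\varepsilon|\cdot-x_0|^2$ is minimized at a single point or on a sphere that spans $\mathbb R^m$. By Theorem 1, the upper images of $f_T+\varepsilon|\cdot-x_0|^2q$ are convex. Separation then gives (2) for constant and for quadratic errors.

Let $p>2$, and let $x_0$ be a quasi weak efficient solution of $(\mathcal P_T)$. The range of the derivative of $f_T$ at $x_0$ misses $-\operatorname{int}D$. So $\xi\circ T=\nabla\varphi(x_0)$ for some $\xi\in D^+$ with $\langle\xi,q\rangle=1$. If $|x_0|\ge1$, this gradient is a global subgradient of $\varphi$, and (1) holds. Suppose that $|x_0|<1$. Since $m>n$, there is a unit vector $u\perp x_0$ with $Tu\in\mathbb Rq$, and then $Tu=\langle\nabla\varphi(x_0),u\rangle q=0$. But
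$$\varphi(x_0+su)-\varphi(x_0)+\varepsilon s^p=-2(1-|x_0|^2)s^2+s^4+\varepsilon s^p<0$$
for small $s>0$, so $x_0$ is not a solution.

*Remark 2* (a) Some growth assumption is needed in Theorem 3. For $f(x)=-|x|^2q$ on $\mathbb R^m$, with $q\in\operatorname{int}D$, $C=q+D$ and $h(x,z)=\varepsilon|x-z|$, both sides of (2) are empty.

(b) A single value of $\varepsilon$ is not enough. Take the same $C$ and $h$ on a compact interval $S\subset\mathbb R$, and let $f=\varphi q$ with $\varphi$ any $\varepsilon$-Lipschitz function. The vectors $f_T(x)-f_T(x_0)+\varepsilon|x-x_0|q$ are nonnegative multiples of vectors $aq\pm T(1)$ with $a\ge0$. A nonnegative combination of them can lie in $-\operatorname{int}D$ only if one of them does. So (2) holds by separation.

## 5 Quadratic mappings

In this section we drop (A). Let $S=\mathbb R^m$, and let $f=Q$ be a mapping whose components are quadratic forms. We assume that $\xi_0\circ Q$ is positive definite for some $\xi_0\in D^+$, which can then be taken in $D^{s+}$. The cone
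$$\mathcal K=\operatorname{conv}Q(\mathbb R^m)+D$$
has a compact base. If $v$ generates an extreme ray of $\mathcal K$, we put
$$V(v)=\{u\in\mathbb R^m:Q(u)\in\mathbb R_+v\}.$$
This is a linear subspace, because $Q(u+u')+Q(u-u')=2Q(u)+2Q(u')$. Consider the condition
$$\dim V(v)\ge n-1\quad\text{for every extreme ray }\mathbb R_+v\text{ of }\mathcal K\text{ with }v\notin D.\tag{18}$$

**Theorem 4** *Suppose that $\xi_0\circ Q$ is positive definite for some $\xi_0\in D^+$. The following statements hold.*

*(a) $U_T$ is convex for every $T\in\mathcal L$ if and only if (18) holds.*

*(b) In the exact case, each of (2), (3) and (4) holds if and only if (18) holds or $Q(\mathbb R^m)$ is a ray.*

*Proof* Assume (18), and fix $T$, $x$ and $q\in\operatorname{int}D$. Let $v\notin D$ generate an extreme ray of $\mathcal K$. Then $v$ and $q$ are linearly independent. By (18), there is a nonzero $u\in V(v)$ with $f_T'(x)u=av-bq$ for some $a,b\in\mathbb R$. After a change of sign of $u$, we have $b\ge0$. Also $Q(u)=cv$ with $c>0$. Choose $s>0$ with $as+cs^2=1$. Then
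$$f_T(x)+v=f_T(x+su)+sbq\in U_T .$$
Since $\mathcal K$ is generated by its extreme rays, $U_T+\mathcal K\subset U_T$. The identity
$$\lambda f_T(x)+(1-\lambda)f_T(z)=f_T(\lambda x+(1-\lambda)z)+\lambda(1-\lambda)Q(x-z)$$
now shows that $U_T$ is convex. So (2), (3) and (4) hold.

If $Q(\mathbb R^m)=\mathbb R_+v$, the cone in (4) contains $f_T'(x_0)u+sQ(u)$ for all $u$ and all $s>0$. It is therefore the closure of the convex cone $f_T'(x_0)(\mathbb R^m)+\mathbb R_+v+D$. This completes the sufficiency in both parts.

Suppose now that $V=V(v)$ has dimension at most $n-2$ for some $v$ as in (18). By (F2) with $k=0$, applied to a base of $\mathcal K$, the ray $\mathbb R_+v$ is a limit of exposed rays $\mathbb R_+v_i$. Limits of orthonormal systems in $V(v_i)$ lie in $V(v)$, so $\dim V(v_i)\le n-2$ for large $i$. Thus we may assume that $\mathbb R_+v$ is exposed by some $\xi$. Then $\xi\in D^{s+}$, and $\xi\circ Q$ is positive semidefinite with kernel $V$. We use the notation (5). Choose $A\in\mathcal L$ with kernel $V^\perp$ whose range lies in $\xi^\perp$ and does not contain $v$.

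If $V=\mathbb R^m$, then $Q(\mathbb R^m)$ is a ray. For $x\ne0$, the set $U_A\cap\xi^\perp=f_A(\mathbb R^m)$ contains $Q(x)\pm Ax$ but not $Q(x)$. So $U_A$ is not convex.

If $V\neq\mathbb R^m$, take a unit vector $a\in V^\perp$, and for small $\delta>0$ define $T$ by
$$f_T(x)=Q(x)+Ax-\langle a,x\rangle(v+\delta q).$$
If $0$ minimized $\xi'\circ f_T$ for some $\xi'\in D^+\setminus\{0\}$, we would have $\xi'\circ Q\ge0$ and $\langle\xi',v+\delta q\rangle=0$. This is impossible, because the first relation gives $\langle\xi',v\rangle\ge0$.

On the other hand, $0$ is a proper efficient solution. Indeed, let $f_T(x)\in-D'$. Write $x=u+z$ with $u\in V$ and $z\in V^\perp$, and put $s=\langle a,z\rangle$. Applying $\xi$ gives $\langle\xi,Q(z)\rangle\le\delta s$. Hence, with constants independent of $x$ and $\delta$,
$$0\le s\le|z|=O(\delta),\qquad|z|^2=O(\delta s),\qquad|f_T(x)|=O(\delta s).$$
Expanding $Q(u+z)$, we obtain
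$$Q(u)+Au-sv=O(\delta|u|+\delta s).$$
Reduction modulo $\mathbb Rv$ gives $|u|=O(\delta s)$ for small $\delta$. The same relation then gives $s=O(\delta s)$. So $s=0$ and $x=0$ when $\delta$ is small. Therefore $(\mathcal S_{C,h})$ fails. Hence (2), (3) and (4) fail, and $U_T$ is not convex. ∎

*Remark 3* The sets $U_T$ are closed. So their convexity is equivalent to the S-lemma in the following form: for all $T$ and $b$, either $Q(x)-Tx-b\in-\operatorname{int}D$ has a solution, or $\langle\xi,Q(x)-Tx-b\rangle\ge0$ on $\mathbb R^m$ for some $\xi\in D^+\setminus\{0\}$.

Condition (18) is automatic for $n=2$, which is the classical case [18]. It is also automatic for three Hermitian forms [6], and for $n\le r+1$ forms $X\mapsto\operatorname{tr}(X^\top A_iX)$ on matrices with $r$ columns [5]. For a nonconvex trust-region problem with $n-2$ additional linear constraints, it says that the least eigenvalue has multiplicity at least $n-1$. This is the dimension condition of [13] for linearly independent constraints. The sufficiency argument above is of the kind used in these works and, in a general form, by Wang and Kılınç-Karzan [20]. Theorem 4 shows that a multiplicity condition is also necessary when the linear terms are arbitrary.

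## 6 Conclusions

For continuous problems on a closed convex set that satisfy the growth condition (A), we have determined the scope of the scalarization formulas for vector subdifferentials. For exact solutions they hold precisely when every nonconvex solution set of a perturbed, strictly positive weighted sum spans at least $n$ dimensions. For quasi solutions with a convex set $C$ and the errors $\varepsilon\|x-z\|^p$, where $1\le p<2$ and $\varepsilon$ ranges over all positive numbers, they hold precisely for $D$-convex mappings. In that setting, no generalized convexity assumption can extend them to a nonconvex mapping. For quadratic mappings with a positive definite weighted sum, we have also characterized the exact formulas and the S-lemma with arbitrary linear terms.

We have not characterized the mappings for which the formulas hold with one fixed value of $\varepsilon$. Our arguments also use the finite dimension of the decision space in an essential way. These two questions remain open.
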